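\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}
\title{A Short Proof of the Threshold Theorem for\\ Best Arm Identification in Batched Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many arms must be screened in a few batches, an elimination policy can be computed from a linear program that follows a single arm. The main structural theorem of Cao, He, Jiang, Xu and Yuan states that this program has an optimal threshold policy whose thresholds never decrease. We prove the theorem by one forward induction. Given any policy, we keep in each round the same probability mass as it does, but take that mass from the highest cumulative rewards. The sampling cost is unchanged, and the surviving arms are stochastically at least as good. The proof needs no auxiliary programs, exchange steps or duality, and it also covers the fixed-budget setting.
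\end{abstract}

\section{Introduction} \label{sec:intro}
Best arm identification (BAI) asks a learner to sample from $K$ arms with unknown expected rewards and then to recommend one of the best. In the batched version of the problem, feedback arrives only at the end of each round. If arms are plentiful and rounds are few, the sampling cost depends mainly on how early the weak arms are dropped.

\citet{cao2023} study this regime for Bernoulli arms with a known prior. The first stage of their algorithm LP2S keeps or drops each arm according to its own record, with probabilities read from a linear program called LP-ind. The program minimizes the expected number of pulls, subject to a prescribed probability of survival and a lower bound on the average quality of a survivor. Their Theorem 1, which we call the {\it threshold theorem}, describes the solution: some optimal policy drops the arms whose cumulative reward is below a threshold and keeps those above it, and the threshold is non-decreasing over the rounds.

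The original argument works backward in time. It attaches a family of linear programs to each node of a binomial tree, gives one lemma for combining their solutions and another for comparing neighboring nodes, and then repeatedly perturbs an optimal solution. The source of this effort is that a change in one action affects all later rounds, where both the cost and the survival constraint must be controlled.

We avoid the difficulty by fixing the probability of survival in {\it every} round at its value under an optimal policy. This fixes the sampling cost and the survival constraint together. What remains is to decide which arms to keep, and a comparison of tail sums shows that keeping the highest ones is best.

\smallskip

\noindent \textbf{Contributions.} This paper provides the following.
\begin{enumerate}
	\item[] 1) A self-contained proof of the threshold theorem in about a page. It includes the monotonicity of the thresholds, and the only property of the posterior means that it uses is that they lie in $[0,1]$.
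	\item[] 2) The same conclusion, by the same proof, for every linear objective whose coefficients are non-increasing in the cumulative reward. This includes the fixed-budget program, which \citet{cao2023} formulate but do not analyze. An example with two rounds shows that an arbitrary linear objective cannot be allowed.
\end{enumerate}
The bounds on cost and regret in \citet{cao2023} do not depend on the threshold theorem, and we do not revisit them.

\subsection{Related Work}

\textbf{Batched bandits.} Batch constraints are studied by \citet{perchet2016} for cumulative regret and by \citet{jun2016} for top arm identification. The program LP-ind and the statement of the threshold theorem are due to \citet{cao2023}, and we know of no other proof of the theorem. For related problems of selecting among many items, \citet{brown2020} use Lagrangian relaxation. Such a route to the threshold theorem would call for strong duality, a backward induction to show that the value function is monotone, and a further argument to break ties in threshold form while meeting both constraints. None of these steps is needed here.

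\noindent \textbf{Stopping times with a given law.} Fixing the survival probabilities amounts to fixing the law of the elimination time. Realizing such a law by a barrier is the inverse first-passage problem, which \citet{anulova1980} treats for Brownian motion by discretizing the law. \citet{beiglbock2018} show, by methods from optimal transport, that barriers are optimal for several objectives among Brownian stopping times with a given law.

\noindent \textbf{Stochastic ordering.} Our main device is borrowed. \citet{demasi2017} alternate a diffusion step with a cut that retains a prescribed amount of the rightmost mass, and compare the resulting densities through their tails. \citet{klump2022} and \citet{klump2025} apply such ordering arguments to the inverse first-passage problem. Markov transitions that preserve the order of tails are classical \citep{daley1968}. Lemma \ref{lem:dominate} below is a discrete instance of this method, and we prove it in full. Our contribution is to observe that LP-ind reduces to it, and that the construction also orders the thresholds. Table \ref{tab:literature} places the closest works side by side.

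\begin{table}[h]
	\centering\footnotesize
	\begin{tabular}{|llll|}
		\hline
		\textbf{Article} & \textbf{Process} & \textbf{Goal} & \textbf{Method} \\ \hline
		\citet{demasi2017} & branching Brownian motion & hydrodynamic limit & cuts and tail order \\ \hline
		\citet{beiglbock2018} & Brownian motion & optimal barrier & optimal transport \\ \hline
		\citet{klump2022} & reflected Brownian motion & unique barrier & stochastic order \\ \hline
		\citet{cao2023} & Bernoulli arm & optimal thresholds & subprograms, exchanges \\ \hline
		This paper & Bernoulli arm & optimal thresholds & cuts and tail order \\ \hline
	\end{tabular}
	\caption{Closest work on thresholds and barriers.}
	\label{tab:literature}
\end{table}

\section{Linear Programming Framework} \label{sec:lp}
\subsection{Problem Setup} \label{subsec:setup}
We follow the model of \citet{cao2023}. The expected rewards of $K$ Bernoulli arms are drawn independently from a prior $\pi$, and $\mu^*$ denotes the largest of them. Consider one arm, with expected reward $\mu$, over $R$ rounds. It is in state $(r,s)$ if it has been pulled in each of the first $r$ rounds and has produced $s$ successes. Its next pull then succeeds with probability $q(r,s)=\Expect(\mu\mid r,s)$.

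A {\it policy} is an array of actions $a(r,s)\in[0,1]$, $0\le s\le r\le R-1$. In state $(r,s)$ the arm is pulled again with probability $a(r,s)$, and is otherwise eliminated for good. Let $P(r,s)$ be the probability of reaching $(r,s)$, and let $y(r,s)=a(r,s)P(r,s)$ be the probability of reaching it and being kept. Then $P(0,0)=1$, and for $0\le r\le R-1$,
\begin{align}
	& 0\le y(r,s)\le P(r,s), && 0\le s\le r, \label{eq:keep}\\
	& P(r+1,s)=\{1-q(r,s)\}\,y(r,s)+q(r,s-1)\,y(r,s-1), && 0\le s\le r+1, \label{eq:flow}
\end{align}
where the terms containing $y(r,-1)$ or $y(r,r+1)$ are zero.

Conversely, every solution of \eqref{eq:keep}--\eqref{eq:flow} with $P(0,0)=1$ is generated by its {\it induced actions} $a(r,s)=y(r,s)/P(r,s)$. At a state with $P(r,s)=0$ the ratio is undefined, and the action, which has no effect, may be given any value.

\subsection{The Program LP-ind} \label{subsec:lp}
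Let $L$ and $\delta_0\in[0,1]$ be given numbers, and let $w$ be a non-decreasing function on $\{0,\dots,R\}$. The program {\bf LP-ind} is
\begin{align}
	\min\quad & f=\sum_{r=1}^R\sum_{s=0}^r c(r,s)P(r,s) \nonumber\\
	\mathrm{s.t.}\quad & P(0,0)=1,\ \eqref{eq:keep}\text{ and }\eqref{eq:flow}, \nonumber\\
	& \sum_{s=0}^R P(R,s)=L/K, \label{eq:survive}\\
	& \sum_{s=0}^R w(s)P(R,s)\ge(1-\delta_0)\sum_{s=0}^R P(R,s). \label{eq:quality}
\end{align}
\citet{cao2023} write it in terms of the probabilities
\[
P_1(r+1,s+1)=q(r,s)\,y(r,s),\qquad P_0(r+1,s)=\{1-q(r,s)\}\,y(r,s).
\]
This substitution turns their recursion and boundary constraints into $P(0,0)=1$, \eqref{eq:keep} and \eqref{eq:flow}, and their induced actions into $y(r,s)/P(r,s)$.

The objective in their proof, and in all three variants that they analyze, is the expected number of pulls, that is, $c\equiv1$. We allow any coefficients such that
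\begin{align}
	c(r,s)\text{ is non-increasing in } s\text{ for each } r. \label{eq:cost}
\end{align}
Their definition of LP-ind says only that $f$ is linear, but the threshold theorem is false in that generality (Example 2 in Section \ref{sec:examples}).

\section{Theoretical Results} \label{sec:theory}
\subsection{Optimality of Threshold Policies} \label{subsec:threshold}
The case $c\equiv 1$ of the following statement is the threshold theorem of \citet{cao2023}.

\begin{theorem} \label{thm:threshold}
	If LP-ind is feasible and \eqref{eq:cost} holds, then it has an optimal solution whose induced actions satisfy
	\begin{align}
		a^*(r,s)=0\ \text{ for } s<s^*(r),\qquad a^*(r,s)=1\ \text{ for } s>s^*(r), \label{eq:threshold}
	\end{align}
	for integers $s^*(0)\le s^*(1)\le\dots\le s^*(R-1)$ with $0\le s^*(r)\le r$.
\end{theorem}

Appendix \ref{app:threshold} contains the whole proof, which rests on two facts. First, the mass that a policy keeps at level $k$ or higher is at most the mass present there, and at most the total mass kept. A threshold rule attains one of these two bounds at every $k$. Second, a pull replaces each tail sum by an average of two neighboring tail sums, so a lead in all tails is carried into the next round.

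\subsection{Variants of LP-ind} \label{subsec:variants}
\citet{cao2023} specify four programs. LP-PAC and the fixed-confidence program LP-FC take $c\equiv1$, with $w(s)=\Prob(\mu\ge\mu_0\mid R,s)$ for a given $\mu_0$ and $w(s)=\Prob(\mu=\mu^*\mid R,s)$, respectively. The simple regret program LP-SRM takes $c\equiv1$ and requires the average of $\Expect\mu^*-\Expect(\mu\mid R,s)$ over survivors to be at most $1-\delta_0$.\footnote{This is the direction used in the proof of their Theorem 4. Their definition inserts the regret itself as $w$ in \eqref{eq:quality}, which reverses the inequality and conflicts with their requirement that $w$ be non-decreasing.} The fixed-budget program maximizes $\sum_s\Prob(\mu=\mu^*\mid R,s)P(R,s)$, with $w\equiv1$ and the extra constraint $\sum_{r=1}^R\sum_s P(r,s)\le T_0$.

\begin{coro} \label{coro:variants}
	The conclusion of Theorem \ref{thm:threshold} holds for each of these four programs whenever it is feasible.
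\end{coro}
We check the hypotheses in Appendix \ref{app:variants}.

\section{Numerical Examples} \label{sec:examples}
All three examples use the uniform prior, for which $q(r,s)=(s+1)/(r+2)$. The proofs do not rely on them.

\smallskip
\noindent {\bf Example 1.} We illustrate the construction with $R=3$. The policy $a(0,0)=1$, $a(1,\cdot)=3/4$, $a(2,\cdot)=2/3$ ignores the rewards. It keeps masses $1$, $3/4$ and $1/2$, and ends with $P(3,\cdot)=(1/8,1/8,1/8,1/8)$. Taking the same masses from the top gives the thresholds $0,0,1$, with $a^*(0,0)=1$, $a^*(1,0)=1/2$ and $a^*(2,1)=2/3$. The new policy ends with $P^*(3,\cdot)=(0,1/12,1/6,1/4)$. Both policies use $9/4$ pulls in expectation.

\smallskip
\noindent {\bf Example 2.} Condition \eqref{eq:cost} cannot be dropped. Take $R=2$ and $L/K=1/2$, so that every feasible solution has
\begin{align}
	y(1,0)+y(1,1)=1/2,\qquad y(1,s)\le P(1,s)=y(0,0)/2\le 1/2. \label{eq:example}
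\end{align}
Let $w\equiv1$ and $f=P(2,2)=2y(1,1)/3$. The unique optimum is $y(0,0)=1$, $y(1,0)=1/2$, $y(1,1)=0$. Both states of round 1 have probability $1/2$, and their actions are $a(1,0)=1$ and $a(1,1)=0$. No threshold gives these actions.

\smallskip
\noindent {\bf Example 3.} The argument of \citet{cao2023} assembles an optimal solution from subprograms that share one survival probability across the states of a round. Such a decomposition need not exist. Keep $R=2$ and $L/K=1/2$, and take $c\equiv1$, $w(s)=(s+1)/4$ and $\delta_0=1/3$. Constraint \eqref{eq:quality} becomes $y(1,0)+2y(1,1)\ge1$, which together with \eqref{eq:example} forces $y(1,0)=0$ and $y(1,1)=1/2$. The arm thus survives with probability 0 from state $(1,0)$ and with probability 1 from state $(1,1)$. Our proof fixes only the total surviving mass of each round, so the issue does not arise.

\section{Conclusion} \label{sec:conclusion}
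The threshold theorem follows from a comparison that involves no optimization: among all policies with the same survival probabilities, the one that keeps the highest cumulative rewards has the largest tails in every round. This policy depends on neither $c$ nor $w$. The theorem therefore remains true with several constraints of the form \eqref{eq:quality}, or with additional linear constraints on the expected batch sizes. The comparison does not identify the optimal survival probabilities, and it would be useful to describe them without solving the program.

\appendix

\section{Proof of Theorem \ref{thm:threshold}} \label{app:threshold}
For any policy, define the tail sums and the survival probabilities
\[
G_r(k)=\sum_{s=k}^r P(r,s),\qquad Y_r(k)=\sum_{s=k}^r y(r,s),\qquad m_r=G_r(0),
\]
where $0\le k\le r+1$ and empty sums are zero. Summing \eqref{eq:flow} over $s\ge k$ gives, for $1\le k\le r+1$,
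\begin{align} \label{eq:tail}
	\begin{split}
		G_{r+1}(k)&=Y_r(k)+q(r,k-1)\,y(r,k-1)\\
		&=\{1-q(r,k-1)\}\,Y_r(k)+q(r,k-1)\,Y_r(k-1).
	\end{split}
\end{align}
Summing over all $s$ gives $m_{r+1}=Y_r(0)\le m_r$. A star will mark the same quantities for a second policy $a^*$.

\begin{lemma} \label{lem:dominate}
	For every policy $a$, there is a policy $a^*$ of the form \eqref{eq:threshold}, with non-decreasing thresholds $s^*(r)\in\{0,\dots,r\}$, such that for $0\le r\le R$,
	\begin{align}
		m_r^*=m_r\qquad\text{and}\qquad G_r^*(k)\ge G_r(k)\ \text{ for all } k. \label{eq:dominate}
	\end{align}
\end{lemma}

\begin{proof}
	We build $a^*$ one round at a time. Since $P^*(0,0)=P(0,0)=1$, \eqref{eq:dominate} holds for $r=0$. Suppose that the actions $a^*(0,\cdot),\dots,a^*(r-1,\cdot)$ have been chosen and that \eqref{eq:dominate} holds for this $r<R$.

	Let $t=s^*(r)$ be the largest $k\in\{0,\dots,r\}$ with $G_r^*(k)\ge m_{r+1}$. It exists because $G_r^*(0)=m_r\ge m_{r+1}$. Then $G_r^*(t+1)\le m_{r+1}\le G_r^*(t)$, so we can choose $a^*(r,t)\in[0,1]$ with
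	\[
	G_r^*(t+1)+a^*(r,t)P^*(r,t)=m_{r+1}.
	\]
	Define the other actions of this round by \eqref{eq:threshold}. We obtain
	\begin{align*}
		Y_r^*(k)&=m_{r+1}=Y_r(0)\ge Y_r(k) && \text{for } k\le t,\\
		Y_r^*(k)&=G_r^*(k)\ge G_r(k)\ge Y_r(k) && \text{for } k>t.
	\end{align*}
	The case $k=0$ gives $m_{r+1}^*=m_{r+1}$. The coefficients in the second line of \eqref{eq:tail} are non-negative and do not depend on the policy, so $G_{r+1}^*\ge G_{r+1}$. This completes the induction.

	Finally, if $r\le R-2$, then $G_{r+1}^*(t)\ge Y_r^*(t)=m_{r+1}\ge m_{r+2}$. Here the first inequality is an equality if $t=0$, and follows from the first line of \eqref{eq:tail} otherwise. By the definition of $s^*(r+1)$, this gives $s^*(r+1)\ge t=s^*(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
	The feasible set is non-empty and closed, and all variables lie in $[0,1]$, so an optimal solution exists. Apply Lemma \ref{lem:dominate} to its induced actions. For every non-decreasing function $h$, summation by parts and \eqref{eq:dominate} give
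	\[
	\sum_{s=0}^r h(s)\{P^*(r,s)-P(r,s)\}=\sum_{k=1}^r\{h(k)-h(k-1)\}\{G_r^*(k)-G_r(k)\}\ge0.
	\]
	Since $m_R^*=m_R$, the policy $a^*$ satisfies \eqref{eq:survive}. Taking $r=R$ and $h=w$ shows that it satisfies \eqref{eq:quality}. Taking $h=-c(r,\cdot)$ for each $r$ shows that its objective value is no larger than that of $a$. Hence the solution generated by $a^*$ is optimal.
\end{proof}

\section{Proof of Corollary \ref{coro:variants}} \label{app:variants}
\begin{proof}
	We use the standard fact that $\Expect\{g(\mu)\mid R,s\}$ is non-decreasing in $s$ for every non-decreasing $g$ on $[0,1]$ \citep{karlin1956}. To verify it, put $\ell_s(u)=u^s(1-u)^{R-s}$. For $s<R$,
	\[
	\ell_{s+1}(u)\ell_s(v)-\ell_s(u)\ell_{s+1}(v)=(u-v)(uv)^s\{(1-u)(1-v)\}^{R-s-1}.
	\]
	The product of this expression with $g(u)-g(v)$ is non-negative. Integrating it against $\pi(du)\pi(dv)$ gives $\int g\ell_{s+1}\,d\pi\int\ell_s\,d\pi\ge\int g\ell_s\,d\pi\int\ell_{s+1}\,d\pi$, which is the claim.

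	Take for $g(u)$ the indicator of $u\ge\mu_0$, then $\pi([0,u])^{K-1}$, and then $u$. It follows that $\Prob(\mu\ge\mu_0\mid R,s)$, $\Prob(\mu=\mu^*\mid R,s)$ and $\Expect(\mu\mid R,s)$ are non-decreasing in $s$. Thus Theorem \ref{thm:threshold} applies to LP-PAC and LP-FC. It also applies to LP-SRM, whose regret constraint is \eqref{eq:quality} with $w(s)=1-\Expect\mu^*+\Expect(\mu\mid R,s)$ and with $\delta_0$ replaced by $1-\delta_0$.

	The fixed-budget program has $c(R,s)=-\Prob(\mu=\mu^*\mid R,s)$ and $c(r,s)=0$ for $r<R$, so \eqref{eq:cost} holds. Its extra constraint is $\sum_{r=1}^R m_r\le T_0$. Lemma \ref{lem:dominate} preserves every $m_r$, so the proof of Theorem \ref{thm:threshold} applies unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anulova(1980)]{anulova1980}
S.~V. Anulova.
\newblock On Markov stopping times with a given distribution for a Wiener process.
\newblock {\em Theory of Probability and Its Applications}, 25:362--366, 1980.

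\bibitem[Beiglb\"ock et~al.(2018)]{beiglbock2018}
M.~Beiglb\"ock, M.~Eder, C.~Elgert, and U.~Schmock.
\newblock Geometry of distribution-constrained optimal stopping problems.
\newblock {\em Probability Theory and Related Fields}, 172:71--101, 2018.

\bibitem[Brown and Smith(2020)]{brown2020}
D.~B. Brown and J.~E. Smith.
\newblock Index policies and performance bounds for dynamic selection problems.
\newblock {\em Management Science}, 66(7):3029--3050, 2020.

\bibitem[Cao et~al.(2023)]{cao2023}
S.~Cao, S.~He, R.~Jiang, J.~Xu, and H.~Yuan.
\newblock Best arm identification in batched multi-armed bandit problems.
\newblock arXiv:2312.13875, 2023.

\bibitem[Daley(1968)]{daley1968}
D.~J. Daley.
\newblock Stochastically monotone Markov chains.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 10:305--317, 1968.

\bibitem[De~Masi et~al.(2017)]{demasi2017}
A.~De~Masi, P.~A. Ferrari, E.~Presutti, and N.~Soprano-Loto.
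\newblock Hydrodynamics of the $N$-BBM process.
\newblock arXiv:1707.00799, 2017.

\bibitem[Jun et~al.(2016)]{jun2016}
K.-S. Jun, K.~Jamieson, R.~Nowak, and X.~Zhu.
\newblock Top arm identification in multi-armed bandits with batch arm pulls.
\newblock In {\em Artificial Intelligence and Statistics}, 2016.

\bibitem[Karlin and Rubin(1956)]{karlin1956}
S.~Karlin and H.~Rubin.
\newblock The theory of decision procedures for distributions with monotone likelihood ratio.
\newblock {\em Annals of Mathematical Statistics}, 27:272--299, 1956.

\bibitem[Klump and Kolb(2022)]{klump2022}
A.~Klump and M.~Kolb.
\newblock Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary.
\newblock {\em Teoriya Veroyatnostei i ee Primeneniya}, 67(4):717--744, 2022.

\bibitem[Klump and Savov(2025)]{klump2025}
A.~Klump and M.~Savov.
\newblock Conditions for existence and uniqueness of the inverse first-passage time problem applicable for L\'evy processes and diffusions.
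\newblock {\em Annals of Applied Probability}, 35:1791--1827, 2025.

\bibitem[Perchet et~al.(2016)]{perchet2016}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
\newblock Batched bandit problems.
\newblock {\em Annals of Statistics}, 44(2):660--681, 2016.

\end{thebibliography}

\end{document}
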